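# Continuously Updated Predicted-Flow Control Barrier Functions Can Require Horizon and Plan Dimension Linear in Mission Length

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A predicted-flow control barrier function (P-CBF) certifies safety with a control plan that ends in a backup set and is updated by a differential equation. Existing results guarantee that the update is feasible. However, they do not determine the horizon $T$ and plan dimension $d$ needed for a long mission. This article shows that both can be forced to grow linearly, even for a single integrator in a simply connected safe set. Consider a robot with unit speed limit outside the unit ball of $\mathbb R^n$, where $n\ge3$ and the backup set misses some ray from the origin. A mission consists of $N$ great-circle legs. Suppose that the final state and plan are certified, depend continuously on the mission, and never leave the robot diametrically opposite its commanded direction. Then $T\ge\pi(N-3)$ and $d\ge(n-2)(N-2)-n-1$ for every parametrization with a locally Lipschitz predicted flow. The bounds extend to bounded discontinuous feedback if all Krasovskii solutions must succeed. An explicit B-spline update shows that the slope $\pi$ and the order of $d$ are optimal. For $M+1$ single-integrator robots in $\mathbb R^3$ with a small backup set, linear growth persists with up to $M$ simultaneous plans, whereas $M+1$ plans of fixed size suffice.

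**INDEX TERMS** Constrained control, predictive control, topological obstructions, robotics.

## I. INTRODUCTION

Autonomous robots often operate for long periods while retaining a safe route to a landing pad or another refuge. Control barrier functions (CBFs) enforce safety through a condition on the current control [3]. Backup CBFs account for input constraints by predicting the flow under a backup controller [4], and they have been extended to several backup controllers [5] and to parametrized ones [6].

Safari and Hoagg [1] introduced P-CBFs, in which the certificate is a control plan with $d$ parameters on a horizon $T$. The parameters and a planning-time shift are states, and their rates come from a convex program that is always feasible. A later version keeps the prediction window from shrinking [2]. In both versions, the plan is deformed continuously instead of being recomputed. It is natural to hope that a suitable update law, with $d$ and $T$ chosen for the environment, lets the robot move freely for an unlimited time. In the plane, a plan can wind around an obstacle. In a simply connected safe set, every such detour can be contracted, so no difficulty is apparent.

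Topology is known to obstruct global stabilization [7], continuous motion planning [8], and the existence of safe feedbacks and CBFs [9], [10]. Those results do not address the present question. A plan that is a state can depend on the route taken, and with enough memory it can follow every route of a given length.

The closest earlier idea is due to Gottlieb [11]; see also [12, Theorems 3.3 and 3.5]. He showed that a revolute arm that points or orients an end effector must have singularities, because a finite-dimensional fiber cannot carry the homology of a loop space. That argument is qualitative and concerns a single smooth map.

This article gives quantitative limits for P-CBFs, together with matching constructions.

1. Suppose the system has $M$ sphere-valued outputs with bounded rates, and none maps the backup set onto its sphere. Then a continuous controller with at most $M$ plans needs $d$ and $T$ linear in the mission length (Theorem 1). Bounded discontinuous feedback does no better if it must succeed along all Krasovskii solutions (Theorem 2).
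2. For one plan and continuous controllers, linear growth occurs on every compact, simply connected, noncontractible polyhedron in which the image of the backup set can be contracted (Theorem 3).
3. For single integrators, the B-spline plan of [1] attains linear growth within the constraint set of [1] (Theorem 4). Enough simultaneous plans remove the growth (Theorem 5).

Several tools are classical. The family of half great circles used below is a Bott–Samelson cycle [13], and we detect it by a geometric form of Chen's iterated integrals [15]. For one plan, the horizon bound reflects the Morse theory of geodesics on a sphere [14]. The main technical contribution is Lemma 1, which treats several plans, each valid on only part of the mission space. It combines these tools with the cup-product argument of Lusternik–Schnirelmann theory [22].

Section II states this lemma, and Section III formulates the problem. Sections IV and V give the lower bounds and constructions. Section VI applies them to aerial robots.

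## II. PATHS ON A SPHERE

Let $\nu\ge2$, let $\Sigma\subset\mathbb R^{\nu+1}$ be the unit sphere, and fix $o\in\Sigma$. Define
$$B\triangleq\{v\in o^\perp:\|v\|\le\pi\},\qquad R(v)\triangleq\exp(vo^\top-ov^\top).$$
Thus, $s\mapsto R(sv)o$ is the great circle that leaves $o$ with velocity $v$.

Let $N\ge3$ and $D\triangleq B^N$, which is a convex body of dimension $\nu N$. For $w=(w_1,\dots,w_N)\in D$, define
$$e(w)\triangleq R(w_1)\cdots R(w_N)o.$$
For $t\in[j-1,j]$, let $w^t\triangleq(w_1,\dots,w_{j-1},(t-j+1)w_j,0,\dots,0)$. The *command* $y_w(t)\triangleq e(w^t)$ runs from $o$ to $e(w)$ along $N$ great-circle legs, each of length at most $\pi$. If $w\in Y\triangleq(\partial B)^N$, then every leg joins $o$ and $-o$, and $e(w)=(-1)^No$.

**Definition 1.** A path $P:[0,1]\to\Sigma$ *threads* $(q_1,\dots,q_\ell)$ if there exist $0\le s_1\le\dots\le s_\ell\le1$ such that $P(s_j)=q_j$ for all $j$.

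A tuple $q$ in the Cartesian power $\Sigma^N$ is *generic for* $b\in\Sigma$ if, for all $j\ne l$, each of the triples $(o,q_j,q_l)$ and $(b,q_j,q_l)$ is linearly independent. Almost every tuple is generic. Its entries are distinct and differ from $\pm o$ and $\pm b$, and a great circle through $o$ or $b$ contains at most one of them.

The next result concerns $M$ partially defined rules, where rule $i$ assigns a path to the endpoint of command $i$. If the domains cover all choices of commands, then some rule must produce a complicated path. The appendix contains the proof.

**Lemma 1.** Let $A_1,\dots,A_M$ be relatively open sets that cover $D^M$. For each $i$, let $b_i\in\Sigma$, let $q^i\in\Sigma^N$ be generic for $b_i$, and let $P_i:A_i\times[0,1]\to\Sigma$ be continuous with
$$P_i(W,0)=b_i,\qquad P_i(W,1)=e(W_i)$$
for all $W=(W_1,\dots,W_M)\in A_i$. Then, there exist $i$ and $W\in A_i$ such that $W_i\in Y$ and $P_i(W,\cdot)$ threads $q^i$.

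## III. PROBLEM FORMULATION

We use the setting of [1]. Consider
$$\dot x=F(x,u)\triangleq f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U.$$
The safe set is $\mathcal C_{\rm s}=\{h_{\rm s}\ge0\}$, and the backup set is $\mathcal C_{\rm b}=\{h_{\rm b}\ge0\}\subset\mathcal C_{\rm s}$. The plan $u_{\rm p}(\cdot;\theta)$ is defined on $[0,T]$ and takes values in $\mathcal U$ whenever $\theta\in\Theta=\{k\ge0\}\subseteq\mathbb R^d$. The functions $f,g,h_{\rm s},h_{\rm b},k$ are continuously differentiable.

Let $\gamma\in[0,T]$ be the planning-time shift, and let $\bar x=(x,\theta,\gamma)$. The predicted flow satisfies
$$\varphi(\tau;\bar x)=x+\int_\gamma^\tau F\big(\varphi(\sigma;\bar x),u_{\rm p}(\sigma;\theta)\big)\,{\rm d}\sigma .$$
Define
$$\bar\psi_{\rm m}(\bar x)\triangleq\min_{\tau\in[\gamma,T]}h_{\rm s}(\varphi(\tau;\bar x)),\qquad\bar\psi_{\rm t}(\bar x)\triangleq h_{\rm b}(\varphi(T;\bar x)),$$
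$$\bar\Psi\triangleq\{\bar x:\bar\psi_{\rm m}\ge0,\ \bar\psi_{\rm t}\ge0,\ k\ge0,\ \gamma\in[0,T]\}.$$

The plan evolves by $\dot\theta=\omega$ and $\dot\gamma=z$. For $\gamma<T$, the controller of [1] selects $(u,\omega,z)$ from a set $\bar K(\bar x)$. This set consists of the admissible controls along which each of $\bar\psi_{\rm m},\bar\psi_{\rm t},k,\gamma$ has directional derivative at least $-\alpha$ of its value, with one extended class-$\mathcal K$ function $\alpha$ for each.

Define the normalized flow
$$\Phi(s;\bar x)\triangleq\varphi(\gamma+s(T-\gamma);\bar x),\qquad s\in[0,1],$$
and extend it to all $\gamma\in\mathbb R$ by saturating $\gamma$ to $[0,T]$. Throughout, we assume that $\Phi$ is defined and locally Lipschitz on $[0,1]\times\mathbb R^{n+d+1}$. This holds if the flows exist and both $u_{\rm p}$ and $\partial u_{\rm p}/\partial\theta$ are continuous.

The missions concern *bearings*, such as the direction from an obstacle to the robot.

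**Assumption 1.** There exist an open set $\mathcal X\supset\mathcal C_{\rm s}$, continuously differentiable maps $\rho_1,\dots,\rho_M:\mathcal X\to\Sigma$, and $V>0$ such that for each $i$:

(a) $\rho_i(\mathcal C_{\rm b})\ne\Sigma$.

(b) $\|\rho_i'(x)F(x,u)\|\le V$ for all $(x,u)\in\mathcal C_{\rm s}\times\mathcal U$.

Part (a) allows a large backup set, since only one direction must be omitted.

A controller may maintain $J$ plans $(\theta^1,\gamma^1),\dots,(\theta^J,\gamma^J)$. The case in [1] is $J=1$. Let $\xi\in\mathbb R^a$ collect $x$, all plans, and any other controller states. We call $\xi$ *certified* if $\bar x^j\triangleq(x,\theta^j,\gamma^j)\in\bar\Psi$ for at least one $j$.

A *mission* $W\in D^M$ asks each bearing $\rho_i$ to follow $y_{W_i}$. The pace and the common final time $t_{\rm f}$ are arbitrary.

**Definition 2.** The state $\xi$ *completes* $W$ if $\xi$ is certified and $\rho_i(x)\ne-e(W_i)$ for all $i$. A controller is *continuous* if its final state $\xi(t_{\rm f})$ is a continuous function of $W$.

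Completion excludes only the largest possible final error, and it places no requirement on intermediate times. Locally Lipschitz dynamic feedback with solutions on $[0,t_{\rm f}]$ gives a continuous controller, even if it knows the entire mission in advance.

**Problem 1.** Determine how $d$ and $T$ must depend on $N$ and $J$ if the final state is to complete every mission.

**Remark 1.** The lower bounds use only the following facts. The map $\Phi$ is locally Lipschitz with $\Phi(0;\bar x)=x$. The set $\bar\Psi$ is closed. For $\bar x\in\bar\Psi$, $\Phi(\cdot;\bar x)$ is a time-rescaled admissible trajectory in $\mathcal C_{\rm s}$, of duration at most $T$, that ends in $\mathcal C_{\rm b}$. Thus, the bounds also cover the state-dependent plans and fixed window of [2] whenever their flows are locally Lipschitz.

## IV. LOWER BOUNDS

### A. CONTINUOUS CONTROLLERS

The bounds to be proved are
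$$d\ge(\nu-1)(N-2)-n-1,\qquad VT\ge\pi(N-3).\tag{1}$$
The next result shows that if (1) fails, then a continuous controller cannot complete all missions even approximately.

**Proposition 1.** Let Assumption 1 hold, let $J\le M$, and assume at least one inequality in (1) fails. Then, there is a relatively open set $\mathcal G\subseteq D^M\times\mathbb R^a$ such that:

(a) If $\xi$ completes $W$, then $(W,\xi)\in\mathcal G$.

(b) No continuous map $D^M\to\mathbb R^a$ has its graph in $\mathcal G$.

*Proof.* Let $\ell\triangleq N-2$ and $i\le J$. Choose $b_i\in\Sigma$ with $-b_i\notin\rho_i(\mathcal C_{\rm b})$. On the open set of $\bar x$ for which $\Phi([0,1];\bar x)\subset\mathcal X$, define the reversed predicted bearing
$$Q_i(s;\bar x)\triangleq\rho_i(\Phi(1-s;\bar x)).$$
Let $\mathcal T_i\subseteq\Sigma^\ell$ be the set of tuples threaded by $Q_i(\cdot;\bar x)$ for some $\bar x\in\bar\Psi$.

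Suppose the first inequality in (1) fails, so that $n+d+1+\ell<\nu\ell$. The set $\mathcal T_i$ lies in the image of the locally Lipschitz map
$$(\bar x,s_1,\dots,s_\ell)\mapsto\big(Q_i(s_1;\bar x),\dots,Q_i(s_\ell;\bar x)\big).$$
Its domain has smaller dimension than $\Sigma^\ell$, so $\mathcal T_i$ has measure zero.

Suppose instead that the second inequality fails. For $\bar x\in\bar\Psi$, the path $Q_i(\cdot;\bar x)$ has length at most $VT<\pi(\ell-1)$. Hence, $\mathcal T_i$ misses a neighborhood of $(o,-o,o,\dots)$.

In either case, there exists $q^i\in\Sigma^N$, generic for $b_i$, such that $\hat q^i\triangleq(q^i_2,\dots,q^i_{N-1})\notin\mathcal T_i$. Let $\mathcal G_i$ be the set of $(W,\xi)$ such that $Q_i(\cdot;\bar x^i)$ is defined, does not thread $\hat q^i$, and satisfies
$$Q_i(0;\bar x^i)\ne-b_i,\qquad Q_i(1;\bar x^i)\ne-e(W_i).\tag{2}$$
The times in Definition 1 range over a compact set, so $\mathcal G_i$ is open. Define $\mathcal G\triangleq\mathcal G_1\cup\dots\cup\mathcal G_J$. If $\xi$ completes $W$ and $\bar x^i\in\bar\Psi$, then $(W,\xi)\in\mathcal G_i$, which proves (a).

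To prove (b), suppose $\xi_{\rm f}$ is continuous with graph in $\mathcal G$. Let $A_i\triangleq\{W:(W,\xi_{\rm f}(W))\in\mathcal G_i\}$ for $i\le J$, and let $A_i\triangleq\emptyset$ for $i>J$. For $W\in A_i$, evaluate $Q_i$ at the $i$th augmented state in $\xi_{\rm f}(W)$, and let $P_i(W,\cdot)$ traverse, in order,

- the shortest arc from $b_i$ to $Q_i(0)$,
- the path $Q_i$,
- the shortest arc from $Q_i(1)$ to $e(W_i)$.

By (2), these arcs are unique and continuous in $W$. Lemma 1 gives $i$ and $W\in A_i$ such that $e(W_i)=\pm o$ and $P_i(W,\cdot)$ threads $q^i$. The first arc lies on a great circle through $b_i$, and the last lies on a great circle through $o$. Each therefore contains at most one entry of $q^i$. Hence, $Q_i$ threads $\hat q^i$, which contradicts $W\in A_i$. ∎

Applying Proposition 1 to the map $W\mapsto\xi(t_{\rm f})$ yields the main result.

**Theorem 1.** Let Assumption 1 hold, and let $J\le M$. If a continuous controller completes every mission in $D^M$, then (1) holds.

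Additional controller memory does not weaken (1). The dimension must be present in the parameters that determine the predicted flow.

### B. DISCONTINUOUS FEEDBACK

The optimization-based control of [1] need not be continuous. We therefore consider a closed loop
$$\dot\xi=\mathcal F(t,\xi,W),\qquad\xi(0)=\xi_0,\tag{3}$$
where $\mathcal F:[0,t_{\rm f}]\times\mathbb R^a\times D^M\to\mathbb R^a$ is bounded but otherwise arbitrary.

Let $\mathcal F^{[r]}(t,\xi,W)$ be the closed convex hull of the values of $\mathcal F$ within distance $r$ of $(t,\xi,W)$. A *Krasovskii solution* is an absolutely continuous $\xi$ with $\xi(0)=\xi_0$ and
$$\dot\xi(t)\in\bigcap_{r>0}\mathcal F^{[r]}(t,\xi(t),W)$$
for almost all $t$. Such solutions model vanishingly small errors in the measured time, state, and mission [20]. The next proof uses approximation by continuous vector fields, in the manner of Ryan's extension of Brockett's condition [19].

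**Theorem 2.** Let Assumption 1 hold, and let $J\le M$. Assume that for every $W\in D^M$, every Krasovskii solution of (3) ends in a state that completes $W$. Then, (1) holds.

*Proof.* Suppose (1) fails, and let $\mathcal G$ be given by Proposition 1. For $\varepsilon>0$, take a smooth, locally finite partition of unity $\{\chi_l\}$ on the domain of $\mathcal F$, where $\chi_l$ is supported within distance $\varepsilon$ of a point $\zeta_l$ of the domain. The field $\mathcal F_\varepsilon\triangleq\sum_l\chi_l\mathcal F(\zeta_l)$ is smooth and bounded, so its final state is continuous in $W$. Hence, there is a mission $W_\varepsilon$ whose solution $\xi_\varepsilon$ satisfies $(W_\varepsilon,\xi_\varepsilon(t_{\rm f}))\notin\mathcal G$.

The functions $\xi_\varepsilon$ have a common Lipschitz constant. Thus, along some sequence $\varepsilon\downarrow0$, $W_\varepsilon\to W$ and $\xi_\varepsilon\to\xi$ uniformly. Let $\xi$ be differentiable at $t<t_{\rm f}$, and let $r>0$. For all sufficiently small $\varepsilon$ in the sequence and all sufficiently small $s>0$,
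$$\frac{\xi_\varepsilon(t+s)-\xi_\varepsilon(t)}{s}\in\mathcal F^{[r]}(t,\xi(t),W).$$
Letting $\varepsilon\downarrow0$ and then $s\downarrow0$ shows that $\xi$ is a Krasovskii solution. Since $\mathcal G$ is open, $(W,\xi(t_{\rm f}))\notin\mathcal G$. Thus, $\xi(t_{\rm f})$ does not complete $W$, which is a contradiction. ∎

**Remark 2.** For $\gamma<T$, the control of [1] minimizes a strongly convex quadratic over a set that contains $(u_{\rm p}(\gamma;\theta),0,1)$. Thus, its closed-loop vector field is bounded on $\bar\Psi$ if $\bar\Psi$ and $\mathcal U$ are compact and the cost gradient is bounded. Theorem 2 then applies to every bounded extension of that field, for all cost weights and class-$\mathcal K$ functions.

### C. RANDOM MISSIONS

Large errors are not confined to a null set of missions. Run missions in consecutive blocks of $N$ legs. In each block, bearing $i$ is commanded to follow $R_iy_{W_i}$, where $R_i$ is the product of the rotations of its earlier legs. Call $(\xi,R_1,\dots,R_M)$ the *block state*.

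**Corollary 1.** Let Assumption 1 hold, let $J\le M$, and let $N$ be large enough that (1) fails. Assume the block state evolves by a continuous map $\mathcal Q\times D^M\to\mathcal Q$, where $\mathcal Q$ is compact, and the missions are independent and uniform on $D^M$. Then, for each $\varepsilon>0$, almost surely infinitely many blocks end either uncertified or with an angular bearing error greater than $\pi-\varepsilon$.

*Proof.* The pairs in $\mathcal Q\times D^M$ that produce such an ending form an open set. Theorem 1, applied to the bearings $R_i^\top\rho_i$, shows that its section over each block state is nonempty. The probability of this section is therefore positive and lower semicontinuous on $\mathcal Q$, so it has a positive minimum. The conditional Borel–Cantelli lemma completes the proof. ∎

### D. OTHER SAFE SETS

For one plan, linear growth does not depend on spherical geometry. Let $X\subset\mathbb R^{n'}$ be a compact polyhedron with a base point $y_0$. Let $\mathcal P_L$ be the space of $L$-Lipschitz routes $y:[0,1]\to X$ with $y(0)=y_0$, with the uniform topology. The next result is proved in the appendix using theorems of Serre and Gromov.

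**Theorem 3.** Assume $X$ is simply connected and not contractible. Then, there exist $\delta,c_1,c_2>0$, depending only on $(X,y_0)$, with the following property.

Let $\rho:\mathcal C_{\rm s}\to X$ be continuous and $V$-Lipschitz in time along admissible trajectories in $\mathcal C_{\rm s}$, and assume $\rho(\mathcal C_{\rm b})$ is contractible in $X$. Suppose $\bar x_{\rm f}:\mathcal P_L\to\bar\Psi$ is continuous and its state component satisfies $\|\rho(x_{\rm f}(y))-y(1)\|\le\delta$ for all $y$. Then,
$$\min\{n+d,\ VT\}\ge c_1L-c_2 .$$

## V. PLAN UPDATES THAT MATCH THE BOUNDS

In this section, $\dot x=u$ and $\mathcal U$ is the Euclidean unit ball. As in the example of [1], $\omega$ is unconstrained and $z\le1$. We use the degree-one B-spline plan of [1],
$$u_{\rm p}(\tau;\theta)=\sum_{j=1}^p\theta_j\beta_j(\tau),\qquad\beta_j(\tau)=\max\{0,\,1-|\tau/T_{\rm p}-(j-1)|\},$$
where $T=(p-1)T_{\rm p}$ and $d=np$. Fix $c>1$. Let $k$ be a log-sum-exponential soft minimum of the numbers $1-\|\theta_j\|^2$, sharp enough that $k>0$ whenever all $\|\theta_j\|\le1/c$. We assume the initial state satisfies $h_{\rm b}(x_0)>0$.

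### A. ONE PLAN THAT RECORDS THE ROUTE

The following update writes the reversed input into the plan, using the planning-time shift as the writing position:
$$\omega_j=-\frac{\beta_j(\gamma+2T_{\rm p})}{T_{\rm p}}\,u,\qquad z=-c\|u\|,\qquad\theta(0)=0,\quad\gamma(0)=T-3T_{\rm p}.\tag{4}$$

**Theorem 4.** Let $L,\delta>0$, and let $\mathcal A$ be a compact set such that $h_{\rm s}>0$ on its closed $\delta$-neighborhood. Let $T_{\rm p}=\delta/4$ and $p=\lceil cL/T_{\rm p}\rceil+5$, so that
$$T\le cL+5\delta/4,\qquad d\le n(4cL/\delta+6).$$
Let $u$ be any admissible piecewise-continuous input whose trajectory stays in $\mathcal A$ and has length at most $L$. Then, (4) yields $\bar x(t)\in\bar\Psi$ for all $t$. Furthermore, $(u,\omega,z)\in\bar K(\bar x)$ if the class-$\mathcal K$ functions for $\bar\psi_{\rm m},k,\gamma$ are linear with sufficiently large slopes, which are independent of $u$.

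*Proof.* Since $T\ge cL+4T_{\rm p}$, the shift $\gamma$ is nonincreasing and remains in $[T_{\rm p},T-3T_{\rm p}]$. Define $\sigma\triangleq\gamma+2T_{\rm p}$. If $\beta_j(\sigma(s))>0$ for some $s\le t$, then $\beta_j$ is supported in $[\gamma(t),T]$ and has integral $T_{\rm p}$. Since $\dot\sigma=-c\|u\|$,
$$\|\theta_j(t)\|\le\frac1{T_{\rm p}}\int_0^t\beta_j(\sigma(s))\|u(s)\|\,{\rm d}s\le\frac1c .$$
Since $\sum_j\beta_j=1$ on $[0,T]$,
$$\varphi(T;\bar x(t))=x(t)+T_{\rm p}\sum_j\theta_j(t)=x_0.\tag{5}$$

Next, fix $\tau\in[\gamma(t),T]$. It follows from (4) and (5) that
$$\varphi(\tau;\bar x(t))=x_0+\int_0^t\eta(\sigma(s))u(s)\,{\rm d}s,\qquad\eta(\sigma)\triangleq\sum_j\frac{\beta_j(\sigma)}{T_{\rm p}}\int_\tau^T\beta_j .$$
On the range of $\sigma$, the weight $\eta$ lies in $[0,1]$. It equals $1$ for $\sigma\ge\tau+2T_{\rm p}$ and $0$ for $\sigma\le\tau-2T_{\rm p}$. Choose $t'\in[0,t]$ such that $\sigma\ge\tau$ on $[0,t')$ and $\sigma\le\tau$ on $(t',t]$. Then,
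$$\|\varphi(\tau;\bar x(t))-x(t')\|\le\int_{\{s\le t:\,|\sigma(s)-\tau|\le2T_{\rm p}\}}\|u(s)\|\,{\rm d}s\le\frac{4T_{\rm p}}c\le\delta .$$
Since $x(t')\in\mathcal A$, the predicted flow is safe. Thus, $\bar x(t)\in\bar\Psi$.

These estimates bound $\bar\psi_{\rm m},k,\gamma$ below by positive constants and confine $\bar x$ and $(u,\omega,z)$ to compact sets, all independently of $u$. The three functions are locally Lipschitz, so their directional derivatives are bounded, and sufficiently large slopes satisfy their constraints. By (5), $\bar\psi_{\rm t}$ is constant and positive, so its constraint also holds. ∎

### B. SEVERAL PLANS OF FIXED SIZE

The next result implements the standard use of contractible covers in motion planning [8] with B-spline plans.

**Theorem 5.** Assume $\mathcal S\triangleq\{h_{\rm s}>0\}$ is connected, contains $x_0$, and is covered by $J$ open sets that are each contractible in $\mathcal S$. Let $\mathcal A\subset\mathcal S$ be compact. Then, there exist $p$, $T$, and smooth maps $\vartheta^1,\dots,\vartheta^J:\mathbb R^n\to\Theta$ such that for each $x\in\mathcal A$, $(x,\vartheta^j(x),0)\in\bar\Psi$ for some $j$.

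*Proof.* Write $\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_J$, where $\mathcal A_j$ is a compact subset of the $j$th open set. Let $H_j:\mathcal A_j\times[0,1]\to\mathcal S$ be a homotopy from the inclusion to the constant $x_0$. Choose $\varepsilon>0$ such that $h_{\rm s}>0$ within distance $2\varepsilon$ of the images of the $H_j$, and $h_{\rm b}>0$ within distance $\varepsilon$ of $x_0$. Choose $m$ such that each $H_j(x,\cdot)$ has oscillation at most $\varepsilon$ on intervals of length $1/m$.

Let $a_{j,0}(x)=x$. For $l=1,\dots,m$, choose a smooth map $a_{j,l}$ that is within $\varepsilon$ of $H_j(\cdot,l/m)$ on $\mathcal A_j$ and equals the identity outside a compact set. Let $p=2m+1$, and define
$$\vartheta^j_{2l}\triangleq(a_{j,l}-a_{j,l-1})/T_{\rm p},$$
with all odd-indexed entries zero. For sufficiently large $T_{\rm p}$, every entry has norm at most $1/c$.

The supports of the $\beta_{2l}$ have disjoint interiors. Thus, the predicted flow traces the polygon with vertices $a_{j,0}(x),\dots,a_{j,m}(x)$. For $x\in\mathcal A_j$, edge $l$ lies within $2\varepsilon$ of $H_j(x,l/m)$, and the last vertex lies within $\varepsilon$ of $x_0$. Hence, $\bar\psi_{\rm m}>0$ and $\bar\psi_{\rm t}>0$. ∎

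Starting from $\theta^j=\vartheta^j(x_0)$ and $\gamma^j=0$, the smooth updates $\omega^j=(\vartheta^j)'(x)u$ and $z^j=0$ therefore keep the state certified along every trajectory in $\mathcal A$, whatever its length.

**Remark 3.** The sets on which the individual plans satisfy these strict inequalities form an open cover of $\mathcal A$, which has a Lebesgue number. Thus, one plan of fixed size also suffices if it may jump to a suitable $\vartheta^j(x)$ at a small fixed period. The growth in (1) is therefore a cost of continuous updating.

## VI. APPLICATION TO AERIAL ROBOTS

First, consider one robot and one spherical obstacle. Let $n=\nu+1\ge3$, and let
$$\dot x=u,\qquad\|u\|\le1,\qquad h_{\rm s}(x)=\|x\|^2-1,\qquad x_0=2o .$$
Let $\mathcal C_{\rm b}$ be any backup set that satisfies $h_{\rm b}(x_0)>0$ and misses some ray from the origin. For example, stopping may be forbidden in a thin column below the obstacle. Assumption 1 holds with $M=1$, $\rho_1(x)=x/\|x\|$, and $V=1$.

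Consider all one-plan continuous controllers, with any parametrization, that keep $\bar x\in\bar\Psi$ and complete every $N$-leg mission. Let $T_*(N)$ and $d_*(N)$ be the infima of their horizons and plan dimensions.

**Corollary 2.** For this robot,
$$T_*(N)\ge\pi(N-3),\qquad\lim_{N\to\infty}\frac{T_*(N)}N=\pi,$$
$$(n-2)(N-2)-n-1\le d_*(N)\le n(26N+6).$$
With two plans, a horizon and dimension independent of $N$ suffice.

*Proof.* Theorem 1 gives the lower bounds. For the upper bounds, move radially to radius $r\in(1,2]$ and follow $ry_w$ at an admissible pace while applying (4). This controller is continuous, and the route has length at most $L=2-r+\pi rN$. Theorem 4 with $\delta<r-1$ gives $\limsup T_*(N)/N\le c\pi r$. Letting $c,r\downarrow1$ gives the limit. Taking $r=2$, $\delta=0.99$, and $c=1.01$ gives the bound on $d_*$.

Finally, removing either of two opposite rays from $\{\|x\|>1\}$ leaves a contractible open set. These two sets form a cover, so Theorem 5 applies with $J=2$. ∎

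Next, consider $M+1\ge2$ robots with positions $x^{(0)},\dots,x^{(M)}\in\mathbb R^3$ and no fixed obstacles. The stacked state satisfies $\dot x=u$ with $\|u\|\le1$, and each plan prescribes the motion of all robots. Let
$$h_{\rm s}(x)=1-\sum_{i<j}\exp\big(1-\|x^{(i)}-x^{(j)}\|^2\big),$$
which is a soft-minimum construction that keeps all distances at least $1$. Choose $r$ large enough that $h_{\rm s}>0$ on $\mathcal A\triangleq\{x:\|x^{(i)}\|=ir\text{ for all }i\}$. The robots start at $x^{(i)}=iro$, and $\mathcal C_{\rm b}$ is a small ball around this configuration. Let $\rho_i$ be the direction from robot $0$ to robot $i$. Then, Assumption 1 holds with $\nu=2$ and $V=2$.

**Corollary 3.** For these $M+1$ robots, a continuous controller with at most $M$ plans that completes every $N$-leg mission satisfies
$$d\ge N-3M-6,\qquad T\ge\pi(N-3)/2.$$
With $M+1$ plans, a horizon and dimension independent of $N$ suffice.

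*Proof.* The bounds are (1) with $n=3(M+1)$. For every configuration $x$ of distinct points, $h_{\rm s}(\lambda x)$ has positive derivative in $\lambda>0$ and increases from a negative limit to $1$. Hence, $\{h_{\rm s}>0\}$ is homeomorphic to the space of $M+1$ distinct ordered points in $\mathbb R^3$. That space is connected and is covered by $M+1$ open sets that are contractible in it [21, Theorem 1.2]. Every mission can be followed exactly within $\mathcal A$, so Theorem 5 applies. ∎

## VII. CONCLUDING REMARKS

This article showed that a continuously updated safety certificate can be forced to grow with the route, even when every individual detour can be contracted. For one robot and one ball, recording the route is asymptotically optimal in horizon and optimal in the order of the plan dimension. For the fleet in Section VI, a fixed plan size is possible exactly when there are at least as many plans as robots.

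The results have limits. They require a backup set that omits part of the topology of the safe set. In particular, they do not apply to the ground-robot example of [1], whose backup set contains a rest state at every safe position. They do not cover plan resets or discontinuous laws run at a fixed sampling period. Corollary 1 gives no failure rate, and that rate may be very small. The exact asymptotic constant for $d_*(N)$ is not determined here.

## APPENDIX: PROOFS

*Proof of Lemma 1.* Cohomology has coefficients in $\mathbb Z/2$. Let $\kappa\triangleq\nu N$.

**Step 1: selecting one rule.** Identify $D$ with a cube by a homeomorphism. Subdivide $D^M$ into closed cubes, each contained in some $A_i$, and replace $A_i$ by the union of the cubes that it contains. The $A_i$ still cover $D^M$. They are now subcomplexes, as are the sets $E_i\triangleq\{W:W_i\in\partial D\}$.

Let $\alpha$ generate $H^\kappa(D,\partial D)$, and let $\alpha_i\in H^\kappa(D^M,E_i)$ be its pullback under $W\mapsto W_i$. The product $\alpha_1\smile\dots\smile\alpha_M$ generates $H^{M\kappa}(D^M,\partial(D^M))$.

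Suppose every $\alpha_i$ restricts to zero on $(A_i,A_i\cap E_i)$. By excision and the exact sequence of a triple, $\alpha_i$ comes from $H^\kappa(D^M,A_i\cup E_i)$. The product then comes from $H^{M\kappa}(D^M,D^M)=0$, which is a contradiction.

Thus, there exist $i$ and a connected component $A$ of $A_i$ such that, with $A'\triangleq A\cap E_i$, the projection $\Pi:(A,A')\to(D,\partial D)$ given by $\Pi(W)=W_i$ satisfies $\Pi^*\alpha\ne0$. Write $P,b,q$ for $P_i,b_i,q^i$.

**Step 2: counting threadings.** Define
$$\Delta\triangleq\{s\in\mathbb R^N:0\le s_1\le\dots\le s_N\le1\},\qquad Z\triangleq Y\times\Delta .$$
Then, $Z$ is a compact connected manifold of dimension $(\nu-1)N+N=\kappa$, with boundary $Y\times\partial\Delta$. Let $\zeta$ generate $H^\kappa(Z,\partial Z)$, and let $\mu$ generate $H^\kappa(\Sigma^N,\Sigma^N\setminus\{q\})$.

For $W\in A$ and $v\in Y$, let $\Gamma_{W,v}:[0,1]\to\Sigma$ traverse $P(W,\cdot)$ and then $t\mapsto e((1-t)\Pi(W)+tv)$. This path runs from $b$ to $(-1)^No$. Define
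$$G(W,v,s)\triangleq\big(\Gamma_{W,v}(s_1),\dots,\Gamma_{W,v}(s_N)\big).$$
If $s\in\partial\Delta$, then $s_1=0$, or $s_N=1$, or two consecutive times agree. Since $q$ is generic, $G(W,v,s)\ne q$ in each case. Hence, $G^*\mu\in H^\kappa(A\times Z,A\times\partial Z)$ is defined. The same holds for any continuous family of paths with these endpoints.

We claim that for each fixed $W$,
$$G(W,\cdot,\cdot)^*\mu=\zeta.\tag{6}$$
Since $\nu\ge2$, there is a path $P_0$ from $b$ to $o$ that avoids all $q_j$. Since $\Sigma$ is simply connected, $P(W,\cdot)$ is homotopic with fixed endpoints to $P_0$ followed by $t\mapsto e(t\Pi(W))$. Since $D$ is convex, the polygon $0\to\Pi(W)\to v$ deforms linearly to the path $t\mapsto v^t$, continuously in $v$. Thus, in proving (6), we may replace $\Gamma_{W,v}$ by $P_0$ followed by $y_v$.

Each leg of $y_v$ joins $o$ and $-o$, so it contains at most one $q_j$. Since there are $N$ legs, a threading of $q$ must place $s_j$ in the interior of the time interval of leg $j$, for every $j$.

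On the open subset of $Z$ defined by these conditions on $s$, evaluation is a homeomorphism onto $(\Sigma\setminus\{\pm o\})^N$. Indeed, the $j$th point has the form $R(v_1)\cdots R(v_{j-1})R(tv_j)o$ with $t\in(0,1)$, and the preceding rotations preserve $\{\pm o\}$. Given $v_1,\dots,v_{j-1}$, each point other than $\pm o$ determines $v_j$ and $t$ uniquely and continuously. Thus, $q$ has exactly one preimage in $Z$, and the local degree there is one. This proves (6).

By (6) and the Künneth formula, $G^*\mu$ equals $1\times\zeta$ plus terms whose second factors have degree less than $\kappa$. Therefore, the class
$$(\Pi^*\alpha\times1)\smile G^*\mu\in H^{2\kappa}\big(A\times Z,\ (A'\times Z)\cup(A\times\partial Z)\big)\tag{7}$$
has the nonzero Künneth component $\Pi^*\alpha\times\zeta$. In particular, (7) is nonzero.

**Step 3: forcing $v=W_i$.** Suppose no $W\in A$ with $\Pi(W)\in Y$ is such that $P(W,\cdot)$ threads $q$. Identify $(o^\perp)^N$ with $\mathbb R^\kappa$. For $\lambda\in[0,1]$, define
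$$G_\lambda(W,v,s)\triangleq\big(\Pi(W)-\lambda v,\ G(W,v,s)\big)\in\mathbb R^\kappa\times\Sigma^N .$$
If $\Pi(W)=v$, then the second part of $\Gamma_{W,v}$ is constant. Hence, by supposition, $G_1$ omits $(0,q)$. For $\lambda<1$, the point $\lambda v$ is interior to $D$, so $G_\lambda$ omits $(0,q)$ on $A'\times Z$. It also omits $(0,q)$ on $A\times\partial Z$.

Thus, $G_\lambda$ is a homotopy of maps from the pair in (7) to $\mathbb R^\kappa\times\Sigma^N$ relative to the complement of $(0,q)$. The map $G_1$ pulls the generator in degree $2\kappa$ back to zero, whereas $G_0$ pulls it back to (7). This contradiction proves the lemma. ∎

*Proof of Theorem 3.* Let $\Lambda$ be the space of loops in $X$ based at $y_0$, and let $\iota:\Lambda\cap\mathcal P_L\to\Lambda$ be the inclusion. Choose $\delta$ such that the closed $\delta$-neighborhood of $X$ has a Lipschitz retraction onto $X$. Since $X$ is simply connected and not contractible, it has nonzero reduced homology over some field. Use that field, and let $m_0\ge2$ be the top nonzero degree. We need two known facts.

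- (Serre [16].) If $H_j(\Lambda)\ne0$, then $H_{j'}(\Lambda)\ne0$ for some $j<j'<j+m_0$. Otherwise, the term $E^2_{m_0,j}$ survives in the spectral sequence of the path fibration, whose total space is contractible.
- (Gromov [17]; for finite complexes, see [18, Theorem 5.1(i)].) There is a constant $C$ such that every class in $H_j(\Lambda)$ is carried by loops of length at most $C(j+1)$.

After enlarging $C$, these loops may be taken to be $C(j+1)$-Lipschitz. To see this, replace a compact family by inscribed polygons on a fine common grid, reparametrize, and retract. Thus, $\iota_*$ is nonzero in some degree
$$j\ge L/C-1-m_0.\tag{8}$$

For $y\in\mathcal P_L$, define a path $P(y)$ from $y_0$ to $y(1)$ in three parts, with $\Phi$ evaluated at $\bar x_{\rm f}(y)$:

- the reversed track of $\rho(\Phi(1))$ under a fixed contraction of $\rho(\mathcal C_{\rm b})$ to $y_0$,
- the reverse of $\rho\circ\Phi$,
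- the retraction of the segment from $\rho(x_{\rm f}(y))$ to $y(1)$.

Following $P(y)$ by the reverse of $y$ defines a continuous map $\mathcal P_L\to\Lambda$. The space $\mathcal P_L$ is contractible through $y\mapsto y(\lambda\,\cdot)$, and $\Lambda$ is path connected. Hence, this map is homotopic to the constant map at the trivial loop. It follows that the restriction of $P$ to $\Lambda\cap\mathcal P_L$ is homotopic to $\iota$.

Next, any map from a compact subset of $\mathbb R^l$ into $\Lambda$ extends to an open neighborhood of that subset. This follows by applying Tietze's theorem to the evaluation map, with endpoints fixed, and then retracting onto $X$. An open subset of $\mathbb R^l$ has no homology above degree $l$. Thus, a map into $\Lambda$ that factors through a compact subset of $\mathbb R^l$ vanishes on homology above degree $l$.

On the compact space $\Lambda\cap\mathcal P_L$, the path $P(y)$ depends only on $\bar x_{\rm f}(y)$. Hence, $j\le n+d+1$.

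Finally, $\rho\circ\Phi$ is $VT$-Lipschitz. Let $m\triangleq\lceil VT/\delta\rceil$, and consider the polygon through its values at $0,1/m,\dots,1$. The linear homotopy to this polygon stays within $\delta$ of $X$ and can be retracted. Thus, $P$ is homotopic on $\Lambda\cap\mathcal P_L$ to a map that depends only on these $m+1$ vertices. Hence, $j\le n'(m+1)$. Combining both upper bounds on $j$ with (8) proves the theorem. ∎
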